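\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{kurdyka}{Kurdyka's inequality}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{A Direct Analysis of the Expectation-Maximization Relaxed Method for Privacy Funnel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy funnel (PF) measures how much sensitive information must leak when a given amount of useful information is released. Chen et al.\ compute it by a method resting on two theorems: an upper bound relaxation is equivalent to the PF problem, and an alternating algorithm for the relaxation converges to a stationary point. In this paper, we give short proofs of both, with the corrections that their statements need. The equivalence follows from Gibbs' inequality, without multipliers. It holds for optimal values and mechanisms at every threshold, and for optimal triples exactly when the threshold is at least the perfect-privacy rate. The convergence follows from one descent inequality and one gradient computation in cube-root coordinates. It holds for every channel and feasible start, at all but finitely many thresholds. Examples show that neither restriction on the threshold can be dropped.
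\end{abstract}

\section{Introduction}

Data released for a useful purpose is usually correlated with something its owner wishes to hide. Let $X$ be the data, $S$ the secret and $Y$ the release, so that $S\leftrightarrow X\rightarrow Y$ is a Markov chain. The privacy funnel (PF) \cite{pf} asks for the least leakage at a given level of disclosure:
\begin{equation}\label{pf}
\min_{P_{Y|X}} I(S;Y),\quad\text{s.t. } I(X;Y)\ge R .
\end{equation}
The PF is non-convex and computationally hard \cite{nphard}, so algorithms aim at stationary points.

Chen et al.\ \cite{aem} proposed an upper bound relaxation of \eqref{pf} and solved it by the Alternating Expectation Minimization (AEM) algorithm. Their Theorem~1 states that the relaxation has the same optimal value and optimal triples as the original model. Its proof solves the Karush-Kuhn-Tucker (KKT) equations and divides by a multiplier that can vanish. Their Theorem~2 states that the iterates converge to a stationary point. Its proof estimates the descent in three blocks of variables, and then infers convergence from square-summable increments. This inference is invalid, as the sequence $\sin(\log n)$ shows.

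Convergence of iterates has been proved for related methods by Kurdyka-{\L}ojasiewicz arguments. Nonlinear constraints are treated in \cite{bp,ypl} through auxiliary value or potential functions, under Lipschitz gradients and a constraint qualification. The analysis of a perfect-privacy problem in \cite{zas} assumes uniformly positive iterates. The framework of \cite{cfs} reaches boundary limits by reparameterization, for a convex feasible set. The closest analysis is that of Salek and Hayashi \cite{sh}, who treat a multiplicative iteration for the wiretap channel in square-root coordinates. They have no nonlinear constraint, and they assume positive channels to keep the gradient bounded. In \eqref{pf}, the gradient of the constraint is unbounded whatever the channel.

We simplify the analysis of \cite{aem} by eliminating every variable except the joint law of $(X,Y)$. The equivalence then reduces to Gibbs' inequality, and the three descent estimates to one use of data processing. For convergence, we write the probabilities as cubes and the slack as a square. In these coordinates the descent controls the gradient of the ordinary Lagrangian, so no value function, subdifferential or extension to the boundary is needed. The only non-elementary tool is Kurdyka's gradient inequality for smooth functions \cite{kur}, and the equivalence does not use it.

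Read without qualification, both theorems of \cite{aem} are false (Section~\ref{sec:ex}). We prove the first in its exact range of validity and the second outside a finite set of thresholds. Two points are left unsettled: convergence at those thresholds when the multipliers are unbounded, and convergence of $P_{X|Y=y}$ for an output $y$ whose probability tends to zero. The latter law is undefined at the limit and affects neither the objective nor the constraints there.

\section{Problem Formulation}

Let $S,X,Y$ take $K$, $M\ge2$ and $N$ values, indexed by $k,i,j$, and assume that \eqref{pf} is feasible. Put $p_i=P_X(x_i)>0$, $s_{ki}=P_{S|X}(s_k|x_i)$ and $\hat R=R-H(X)$. Let $\U$ be the set of joint laws $u=(u_{ij})$ with $\sum_j u_{ij}=p_i$, and write $v_{kj}=\sum_i s_{ki}u_{ij}$. The symbols $r=(r_j)_j$, $w_j=(w_{ij})_i$ and $q_{jk}=(q_{ijk})_i$ denote probability vectors. Logarithms are natural, terms of zero weight are omitted, and $D$ is the Kullback-Leibler divergence. The formulation of \eqref{pf} in \cite{aem} is
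\begin{equation}\label{orig}
\begin{aligned}
\min_{u\in\U,\,w,\,r}\quad&\sum_{j,k}v_{kj}\log\frac{v_{kj}}{r_j},\\
\text{s.t.}\quad&u_{ij}=w_{ij}r_j,\quad \ip{u}{\log w}\ge\hat R .
\end{aligned}
\end{equation}

Each $u$ induces the laws $P_Y$, $P_{X|Y}$ and $P_{X|S,Y}$, namely
\[
\bar r_j=\sum_i u_{ij},\qquad
\bar w_{ij}=\frac{u_{ij}}{\bar r_j},\qquad
\bar q_{ijk}=\frac{s_{ki}u_{ij}}{v_{kj}} .
\]
Where a denominator vanishes, any probability vector qualifies. Define
\begin{align*}
F(u)&=\sum_{j,k}v_{kj}\log\frac{v_{kj}}{\bar r_j}=I(S;Y)-H(S),\\
g(u)&=\ip{u}{\log\bar w}=I(X;Y)-H(X).
\end{align*}
Both are continuous and convex on $\U$, since mutual information is convex in the channel. The constraints of \eqref{orig} force $(w,r)=(\bar w,\bar r)$, which leaves
\begin{equation}\label{red}
\min_{u\in\U}F(u),\quad\text{s.t. } g(u)\ge\hat R .
\end{equation}

\section{The Relaxed Model and Its Equivalence with the Original}

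\subsection{The Relaxed Model}

The relaxation of \cite{aem} drops the link between $u$ and $(w,r)$ and adds a variable $q$:
\begin{equation}\label{relax}
\begin{aligned}
\min_{u\in\U,\,w,\,r,\,q}\quad&\tilde f(u,r,q)=\sum_{i,j,k}s_{ki}u_{ij}\log\frac{s_{ki}u_{ij}}{r_jq_{ijk}},\\
\text{s.t.}\quad&\ip{u}{\log w}\ge\hat R .
\end{aligned}
\end{equation}
Since $\tilde f(u,\bar r,\bar q)=F(u)$, subtraction gives two identities of the kind familiar from the Blahut-Arimoto and EM algorithms \cite{blahut,nh}:
\begin{align}
\tilde f(u,r,q)&=F(u)+D(\bar r\Vert r)+\sum_{j,k}v_{kj}D(\bar q_{jk}\Vert q_{jk}),\label{gap1}\\
\ip{u}{\log w}&=g(u)-\sum_j\bar r_jD(\bar w_j\Vert w_j).\label{gap2}
\end{align}

\subsection{Equivalence of the Two Models}

Let $R_0=\max\{I(X;Y):u\in\U,\ I(S;Y)=0\}$ be the perfect-privacy rate.

\begin{theorem}\label{thm1}
Problems \eqref{orig} and \eqref{relax} have the same optimal value and the same optimal pairs $(u,r)$, and every optimal triple $(u,w,r)$ of \eqref{orig} is one of \eqref{relax}. The two sets of optimal triples are equal if and only if $R\ge R_0$.
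\end{theorem}

\begin{proof}
Fix $u$. By \eqref{gap2}, some $w$ is feasible in \eqref{relax} exactly when $g(u)\ge\hat R$, and then $\bar w$ is feasible. By \eqref{gap1}, the least value of $\tilde f$ is $F(u)$, and attaining it requires $r=\bar r$. So \eqref{relax} also reduces to \eqref{red}, which proves the first sentence.

By \eqref{gap2}, the choice $w=\bar w$ is forced if $g(u)=\hat R$ and can be perturbed if $g(u)>\hat R$. Hence the triples differ exactly when some optimal $u$ has $I(X;Y)>R$. Such a $u$ is a local, hence global, minimizer of the convex function $F$ on $\U$. It therefore has $I(S;Y)=0$, and $R<R_0$. Conversely, if $R<R_0$, a maximizer defining $R_0$ is such a $u$.
\end{proof}

\section{The Alternating Algorithm and Its Convergence}

\subsection{The Iteration in One Variable}

Let $u$ be feasible for \eqref{red}. One pass of the AEM algorithm sets $(w,r,q)=(\bar w,\bar r,\bar q)$ and forms
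\begin{equation}\label{aem}
u^\lambda_{ij}=r_jw_{ij}^\lambda e^{\phi_{ij}-\alpha_i},\qquad
\phi_{ij}=\sum_k s_{ki}\log\frac{q_{ijk}}{s_{ki}},
\end{equation}
where $\alpha_i$ makes row $i$ sum to $p_i$, and zero entries stay zero. The next iterate is $u^+=u^\lambda$ for the least $\lambda\ge0$ with
\[
G(\lambda):=\ip{u^\lambda}{\log\bar w}-\hat R\ge0 .
\]
Thus $\lambda$ is the root of $G$ used in \cite{aem}, or zero if the constraint is inactive. In both cases $\lambda G(\lambda)=0$.

To see that $\lambda$ exists, call $u$ \emph{flat} if $\bar w_{ij}=\bar w_{ij'}$ whenever $u_{ij}u_{ij'}>0$. If $u$ is flat, then $G\equiv g(u)-\hat R\ge0$. Otherwise
\[
\lim_{\lambda\to\infty}G(\lambda)=\sum_ip_i\max_j\log\bar w_{ij}-\hat R>g(u)-\hat R\ge0 .
\]
By \eqref{gap2}, $g(u^+)-\hat R\ge G(\lambda)\ge0$, so $u^+$ is again feasible.

All iterates have the same support $\Omega$, and we work only with the coordinates in $\Omega$. The formulas for $F$ and $g$ define smooth functions on $(0,\infty)^\Omega$, with
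\[
\partial_{ij}F=\sum_ks_{ki}\log\frac{v_{kj}}{\bar r_j},\qquad
\partial_{ij}g=\log\bar w_{ij}.
\]
In particular $F=\ip{u}{\nabla F}$ and $g=\ip{u}{\nabla g}$. On $\U$, these two partial derivatives are continuous wherever $u_{ij}>0$, and $s_{ki}u_{ij}\le v_{kj}\le\bar r_j\le1$ gives
\begin{equation}\label{logb}
|\partial_{ij}F|,\ |\partial_{ij}g|\le\log(K/u_{ij}).
\end{equation}
The Lagrangian of \eqref{red} is
\[
\Lag(u;\lambda,\alpha)=F(u)-\lambda\big(g(u)-\hat R\big)+\sum_i\alpha_i\Big(\sum_ju_{ij}-p_i\Big).
\]
Since $r_je^{\phi_{ij}}=u_{ij}e^{-\partial_{ij}F}$, the whole pass \eqref{aem} reads
\begin{equation}\label{step}
u^+_{ij}=u_{ij}e^{-d_{ij}},\qquad
d_{ij}=\partial_{ij}\Lag=\partial_{ij}F-\lambda\,\partial_{ij}g+\alpha_i .
\end{equation}

A feasible $u$, or its triple $(u,\bar w,\bar r)$, is \emph{stationary} if there are $\lambda\ge0$ and $\alpha$ with
\begin{equation}\label{kkt}
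\partial_{ij}\Lag=0\ \text{ whenever } u_{ij}>0,\qquad \lambda\big(g(u)-\hat R\big)=0 .
\end{equation}
These are the KKT equations of \cite{aem}, where $u\ge0$ carries no multiplier. The equations given there for $w,r,q$ hold automatically at $\bar w,\bar r,\bar q$.

\subsection{Convergence Analysis}

Start from any feasible $u^{(0)}$.\footnote{The diagonal start printed in \cite{aem} becomes the coupling $Y=X$ once its rows are normalized. This is a fixed point with $\lambda=0$, so Theorem~\ref{thm2} covers it at every threshold.} Let $\lambda_n,\alpha^{(n)},d^{(n)}$ belong to the pass from $u^{(n)}$ to $u^{(n+1)}$, and put $\Delta_n=F(u^{(n)})-F(u^{(n+1)})$. The first lemma replaces the blockwise estimates of \cite{aem}. It is the usual mirror descent computation, as in \cite[Thm.~2.2]{sh}, with a term for the constraint.

\begin{lemma}\label{descent}
Every pass satisfies
\[
F(u)-F(u^+)\ge D(u\Vert u^+)+\lambda\big(g(u)-\hat R\big).
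\]
\end{lemma}

\begin{proof}
Pair $d=\log(u/u^+)$ with $u-u^+$. The terms in $\alpha$ cancel and $\lambda G(\lambda)=0$, so
\begin{multline*}
D(u\Vert u^+)+D(u^+\Vert u)\\
=F(u)-\ip{u^+}{\nabla F(u)}-\lambda\big(g(u)-\hat R\big).
\end{multline*}
It remains to note that, by data processing,
\begin{align*}
F(u^+)-\ip{u^+}{\nabla F(u)}&=D(v^+\Vert v)-D(\bar r^+\Vert\bar r)\\
&\le D(u^+\Vert u).\qedhere
\end{align*}
\end{proof}

As $F\ge-H(S)$, the values $F(u^{(n)})$ decrease to a limit $F^\star$, and $\Delta_n\to0$. Lemma~\ref{descent} and Pinsker's inequality give
\begin{equation}\label{small}
\|u^{(n+1)}-u^{(n)}\|_1\le\sqrt{2\Delta_n},\quad
\lambda_n\big(g(u^{(n)})-\hat R\big)\le\Delta_n .
\end{equation}
In particular, $d^{(n)}_{ij}\to0$ along any subsequence on which $u^{(n)}_{ij}$ stays away from zero.

Let $\E$ be the set of values of $I(X;Y)$ at the flat points of $\U$. It depends only on $P_X$ and $N$. Avoiding it takes the place of the constraint qualification in the usual bound on multipliers \cite[Thm.~3.2]{ypl}.

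\begin{lemma}\label{mult}
The set $\E$ has at most $2^{MN}$ elements. If $R\notin\E$, then $(\lambda_n)$ is bounded.
\end{lemma}

\begin{proof}
Let $u,u'$ be flat with the same support. Then $g(u)\ge\ip{u}{\log\bar w'}=g(u')$, by \eqref{gap2} and because $\bar w'$ is constant on the support of each row. By symmetry $g(u)=g(u')$, so each support contributes at most one value.

Suppose that $\lambda_n\to\infty$ and $u^{(n)}\to u$ along a subsequence. Then $g(u)=\hat R$ by \eqref{small}. If $u_{ij}u_{ij'}>0$, then \eqref{logb} and \eqref{step}, applied to $d^{(n)}_{ij}-d^{(n)}_{ij'}\to0$, show that $\lambda_n\log(\bar w^{(n)}_{ij}/\bar w^{(n)}_{ij'})$ stays bounded. Hence $u$ is flat and $R\in\E$.
\end{proof}

We use the following case of \cite[Thm.~1]{kur}.\footnote{Such a $\Phi$ is definable in the real exponential field, which is o-minimal \cite{wilkie}. Applied on $\{\Phi>0\}$, Kurdyka's theorem gives $c>0$ and a positive, strictly increasing, definable $C^1$ function $\Psi$ with $\|\nabla(\Psi\circ\Phi)\|\ge c$ where $\Phi$ is small. Take $h=\Psi'/c$. Being definable, $h$ is monotone near $0$. If it is non-decreasing there, replace it by a constant upper bound.}

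\begin{kurdyka}
Let $\Phi$ be a smooth function on a bounded open box, given by a finite formula in real constants, arithmetic operations and logarithms. There are $\rho>0$ and a non-increasing integrable $h:(0,\rho)\to(0,\infty)$ such that $h(\Phi)\,\|\nabla\Phi\|\ge1$ wherever $0<\Phi<\rho$.
\end{kurdyka}

Power coordinates for multiplicative updates appear in \cite{cfs,sh}. We take cubes rather than squares because the spare factor $u_{ij}^{1/3}$ absorbs the logarithm in \eqref{logb}. The squared slack variable \cite{bert} and the final summation \cite{ama} are classical.

\begin{theorem}\label{thm2}
Let $R\notin\E$, or more generally let $(\lambda_n)$ be bounded. Then $\sum_n\|u^{(n+1)}-u^{(n)}\|_1<\infty$, and there is a stationary triple $(u^\star,w^\star,r^\star)$ such that $u^{(n)}\to u^\star$, $r^{(n)}\to r^\star$, and $w_j^{(n)}\to w_j^\star$ whenever $r_j^\star>0$.
\end{theorem}

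\begin{proof}
Each row $i$ of $u^{(n)}$ has an entry of size at least $p_i/N$. Reading \eqref{step} at that entry shows that $\alpha^{(n)}$ is bounded. By \eqref{logb}, there is then a constant $B$ such that every pass satisfies
\begin{equation}\label{B}
\lambda\le B,\qquad u_{ij}^{1/3}\big(2+|d_{ij}|\big)\le B\quad\text{on }\Omega .
\end{equation}
With powers taken entrywise, define
\begin{align*}
\Phi(z,t,\lambda,\alpha)&=\Lag(z^3;\lambda,\alpha)+\lambda t^2-F^\star,\\
\xi_n&=\Big((u^{(n)})^{1/3},\ \big(g(u^{(n)})-\hat R\big)^{1/2},\ \lambda_n,\ \alpha^{(n)}\Big).
\end{align*}
The points $\xi_n$ lie in a bounded open box with $z\in(0,2)^\Omega$, on which $\Phi$ is smooth. At $\xi_n$, the value of $\Phi$ is $\delta_n:=F(u^{(n)})-F^\star$, and its derivatives in $\lambda$ and $\alpha$ vanish. Dropping the index $n$ on the right, we get
\begin{align*}
\|\nabla\Phi(\xi_n)\|^2
&=9\sum_\Omega u_{ij}^{4/3}d_{ij}^2+4\lambda^2(g-\hat R)\\
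&\le9B\sum_\Omega u_{ij}\big(e^{-d_{ij}}-1+d_{ij}\big)+4B\lambda(g-\hat R).
\end{align*}
Here we used \eqref{B} and the scalar inequality\footnote{For $d\le0$, use $e^{-d}-1+d\ge d^2/2$. For $d\ge0$, the right side minus the left is $(2+d)e^{-d}+d-2$, which vanishes at $0$ and has derivative $1-(1+d)e^{-d}\ge0$.} $d^2\le(2+|d|)(e^{-d}-1+d)$. By \eqref{step}, the last sum equals $D(u\Vert u^+)$. Lemma~\ref{descent} therefore gives $\|\nabla\Phi(\xi_n)\|^2\le9B\Delta_n$.

If some $\delta_n$ is zero, then $\Delta_m=0$ for all $m\ge n$. Otherwise Kurdyka's inequality gives $1\le3h(\delta_n)\sqrt{B\Delta_n}$ for large $n$. Since $\Delta_n=\delta_n-\delta_{n+1}$,
\[
\sqrt{\Delta_n}\le3\sqrt B\,h(\delta_n)\Delta_n
\le3\sqrt B\int_{\delta_{n+1}}^{\delta_n}h(\tau)\,d\tau .
\]
In both cases $\sum_n\sqrt{\Delta_n}<\infty$. By \eqref{small}, the sequence $u^{(n)}$ has finite length and hence a feasible limit $u^\star$. The claims on $r$ and $w$ follow by continuity.

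Finally, take a cluster point of $(\lambda_n,\alpha^{(n)})$. The first condition in \eqref{kkt} holds because $d^{(n)}_{ij}\to0$ whenever $u^\star_{ij}>0$, and the second holds by \eqref{small}.
\end{proof}

\section{Examples}\label{sec:ex}

This section shows why both theorems carry a condition on the threshold.

\subsection{A Threshold Below the Perfect-Privacy Rate}

Let $X=(S,T)$ consist of two independent fair bits, and let $R=\frac12\log2$. The release $Y=T$ leaks nothing and is optimal. Let $w_j$ put masses $\frac34$ and $\frac14$ on the two inputs compatible with $y_j$. Then
\[
\ip{u}{\log w}=\tfrac12\log\tfrac3{16}>\tfrac12\log\tfrac18=\hat R .
\]
So $(u,w,\bar r)$ is optimal for \eqref{relax} and infeasible for \eqref{orig}. Such thresholds are common, since $R_0>0$ whenever $M>K$ and $N\ge2$ (cf.\ \cite{adal}). Indeed, one may take two columns $p/2\pm c$, with $c\ne0$ a small vector in the kernel of $(s_{ki})$.

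\subsection{An Exceptional Threshold}

Let $X$ be uniform on three points, $S=\mathbf 1\{X=x_3\}$, $N=2$ and $R=\frac23\log2$. Write the elements of $\U$ as
\[
u(\eta,\epsilon)=\frac13\begin{pmatrix}1-\epsilon_1&\epsilon_1\\ \frac12+\eta&\frac12-\eta\\ \epsilon_2&1-\epsilon_2\end{pmatrix}.
\]
The Appendix shows that, for small $\eta>0$ and $0<\epsilon_1,\epsilon_2\le\eta^3$, this strictly positive start is feasible and its iterates converge to $u(0,0)$. At that point $\bar w_{21}=\bar w_{22}$, $\partial_{21}F=0$ and $\partial_{22}F=-\log3$. Thus $\partial_{21}\Lag-\partial_{22}\Lag=\log3$ for all multipliers, and the limit is not stationary. Splitting an output into equal copies commutes with \eqref{step}, so the example extends to every $N\ge2$.

\section{Conclusion}

Written in the joint law alone, the relaxed model differs from the PF problem only by divergences, and the AEM algorithm is a single multiplicative step. The first fact gives the equivalence together with its exact range of validity. The second gives convergence to a stationary point at all but finitely many thresholds, with no positivity assumption on the channel or the iterates. At the remaining thresholds the limit can fail to be stationary, and it would be interesting to know whether a limit always exists.

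\appendix[Convergence in the Second Example]

Let $u=u(\eta,\epsilon)$ with $\eta>0$ small and $0<\epsilon_1,\epsilon_2\le\eta^3$. All implied constants are absolute. Put $\kappa_1=\bar w_{12}/\bar w_{11}$ and $\kappa_2=\bar w_{31}/\bar w_{32}$, so that $\kappa_m=\epsilon_m(1+O(\eta))<1$. Since $\bar r_1=\frac12+\frac\eta3+O(\eta^3)$, expanding the logarithms gives, for every $u(\eta',\epsilon')\in\U$,
\begin{multline}\label{expand}
\ip{u(\eta',\epsilon')}{\log\bar w}-\hat R\\
=\frac89\,\eta\Big(\eta'-\frac\eta2\Big)+\frac13\sum_{m=1}^2\epsilon'_m\log\kappa_m+O(\eta^3).
\end{multline}
At $(\eta',\epsilon')=(\eta,\epsilon)$ this equals $\frac49\eta^2+O(\eta^3\log\frac1\eta)>0$, so $u$ is feasible.

If $s$ is the value of $S$ at $x_i$, then row $i$ of $u^\lambda$ is proportional to $u_{ij}\bar w_{ij}^\lambda/P_{S|Y}(s|y_j)$. Here
\begin{gather*}
P_{S|Y}(0|y_1)=1+O(\eta),\qquad P_{S|Y}(0|y_2)=\tfrac13+O(\eta),\\
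P_{S|Y}(1|y_j)=\bar w_{3j}.
\end{gather*}
For $0\le\lambda\le2$ we get $u^\lambda_{22}/u^\lambda_{21}=3+O(\eta)$. So $u^\lambda$ has $\eta'=-\frac14+O(\eta)$, and $G(\lambda)<0$ by \eqref{expand}. The algorithm therefore selects $\lambda>2$ with $G(\lambda)=0$. Rows 1 and 3 then give
\[
\epsilon_1^+=O(\epsilon_1\kappa_1^{\lambda})=O(\epsilon_1^2),\qquad
\epsilon_2^+=O(\epsilon_2\kappa_2^{\lambda-1})=O(\epsilon_2^2).
\]
At $u^+$ the sum in \eqref{expand} is thus $O(\eta^3)$, and $G(\lambda)=0$ becomes $\eta^+=\eta/2+O(\eta^2)$. For small $\eta$ we obtain $\eta/3\le\eta^+\le2\eta/3$ and $0<\epsilon_m^+\le(\eta^+)^3$. By induction, the iterates converge to $u(0,0)$.

\end{document}
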